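# Worth a Second Look: The Worst-Case Cost of Skipping Stochastic Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic line search evaluates each mini-batch at least twice, while Stochastic Gradient Descent (SGD) evaluates it once. Galli, Rauhut and Schmidt (2023) removed most of the backtracking cost, but observed that skipping the search hurts performance. We prove a worst-case version of this observation for all randomized first-order algorithms. We consider large, high-dimensional sums of smooth convex losses with a common minimizer, locally bounded gradients and unknown minimal values, in which a fraction $1/\kappa$ of the losses is well conditioned. The monotone stochastic Armijo search reaches a fixed accuracy with $O(\kappa)$ oracle calls. Any algorithm that evaluates at most $\kappa/12$ losses more than once needs $\Omega(\kappa^{4/3})$ calls. The exponent is sharp: for every $\beta>0$, we give an algorithm that uses $O(\kappa^{4/3+\beta})$ calls and never evaluates a loss twice. The line search rate and the lower bound also hold on a non-convex class in which all minimal values are known to be zero.

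## 1 Introduction

Under interpolation, a line search on the current mini-batch lets SGD converge quickly without a tuned learning rate (Vaswani et al., 2019). Its price is paid in forward passes. Galli et al. (2023) reduce this price by combining a nonmonotone test, a Polyak initial step and a resetting rule. Their method, PoNoS, usually accepts its first trial step. One additional forward pass per iteration remains, which they estimate at about a third of an SGD step. They also try searching only at every second iteration, and report worse results (their Sections 5.1 and 5.2).

This experiment leaves room for a more elaborate way of skipping the search. An algorithm could learn step sizes from past gradients, estimate the minimal losses, or test only the mini-batches that look unusual. It could also abandon the SGD update. We ask whether any such method can keep the guarantee of the line search while spending a vanishing share of its work on repeated evaluations.

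In this paper, we show that in the worst case it cannot. We study convex interpolating problems in which a fraction $1/\kappa$ of the mini-batches is well conditioned. The others have locally bounded gradients but arbitrary curvature, and the minimal losses are unknown. There are at least $\kappa^3$ mini-batches, so that random sampling rarely repeats one. A monotone line search reaches a fixed accuracy with $O(\kappa)$ calls. If the number of revisited mini-batches is limited to $p$ times the number of calls, then in high dimension every algorithm needs
$$\Omega\big(\min\{\kappa/p,\ \kappa^{4/3}\}\big)$$
calls. This is tight up to a constant for $\kappa^{-1/3}\le p\le 1/2$. In that range, simply discarding the untested mini-batches is optimal.

For smaller $p$, we match the exponent $4/3$ with an algorithm that evaluates each mini-batch at most once. Finally, PoNoS is used in practice on non-convex losses whose minimal values are taken to be zero. We show that the same lower bound holds on a non-convex class where these values really are zero.

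## 2 Related Works

The stochastic Armijo search was analyzed under interpolation by Vaswani et al. (2019) and relaxed to a nonmonotone test by Galli et al. (2023). Galli et al. (2026) derive high-probability rates from the one-step distance inequality behind the monotone analysis. Our Theorem 1 is a short variant of that argument and serves as a benchmark. Vaswani and Babanezhad (2025) and Fox et al. (2025) show that line searches can improve on fixed step sizes. We instead compare the line search with all algorithms that rarely revisit a sample.

The Stochastic Polyak Step size (SPS) of Loizou et al. (2021) needs no second evaluation, but it requires the minimal losses. In the deterministic case, Hazan and Kakade (2019) replace the minimal value by a lower bound at a logarithmic cost. In the stochastic case, Orvieto et al. (2022) use lower bounds and Garrigos et al. (2023) learn the values. On our convex class, doing without both the minimal values and repeated evaluations has a polynomial cost.

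Several other separations between oracles are known. Two evaluations per sample help in zeroth-order optimization (Duchi et al., 2015), and knowing the sampled index helps for finite sums without interpolation (Arjevani, 2017). The closest work in spirit is that of Carmon and Hinder (2024) and Lawrence et al. (2025). They separate gradient access from full access to the samples, by an iterated-logarithmic factor, when the distance to the solution is unknown. Chadha et al. (2021) give statistical lower bounds under interpolation. We are not aware of an earlier polynomial separation between one and two first-order evaluations per sample under convex interpolation.

Our lower bound hides a direction in biased signs, as in Nemirovski and Yudin (1983) and Agarwal et al. (2012). Our algorithm borrows candidate lists from list-decodable learning (Charikar et al., 2017), pooled tests from Dorfman (1943), an energy decrement from Frieze and Kannan (1999), and a separating-hyperplane step from Solodov and Svaiter (1999).

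## 3 Methods

We minimize $f=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^n$, starting from $w_0=0$. Each component $f_i$ stands for one mini-batch loss, and $f_i^*$ is its minimal value.

**Algorithms.** In one *call*, an algorithm chooses any $i$ and $w$, and receives $f_i(w)$ and $\nabla f_i(w)$. It may be randomized, has unlimited memory and computation, knows the parameters of the problem class, and outputs any point $\hat w$. It has *budget* $(T,F)$ if, whatever the answers, it makes at most $T$ calls and calls at most $F$ components more than once.

A line search of any kind, monotone or not, adds at most one to $F$. Uniform sampling repeats an index by accident with probability at most $T^2/M$, and we may stop a method when this happens.

**Convex problems.** Given $\kappa,Q\ge1$, the class $\mathcal C(\kappa,Q)$ contains the problems, of any dimension and with $M\ge\kappa^3$, that satisfy the following conditions.

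- **(A1)** Each $f_i$ is convex and Lipschitz smooth. All $f_i$ are minimized at a point $w^*$ with $\|w^*\|\le2$.
- **(A2)** $\|\nabla f_i(w)\|\le Q$ whenever $\|w-w^*\|\le4$.
- **(A3)** There is a set $R$ of at least $M/\kappa$ *regular* components. These are $Q$-smooth and satisfy $f_i(w)-f_i^*\ge\|w-w^*\|^2/Q$ for all $w$.

The algorithm is given neither $R$ nor the values $f_i^*$.

**Problems with zero minimal values.** The class $\mathcal Z(\kappa,Q)$ contains the problems with Lipschitz smooth components
$$f_i(w)-f_i^*+\psi_i(\|w-w^*\|^2).\tag{1}$$
Here $(f_i)\in\mathcal C(\kappa,Q)$, each $\psi_i$ is continuously differentiable and nondecreasing with $\psi_i(0)=0$, and $\psi_i\equiv0$ for $i\in R$. These components need not be convex. They are nonnegative and vanish at $w^*$.

The mean $\tilde f$ of the components (1) satisfies $\langle\nabla\tilde f(w),w-w^*\rangle\ge\|w-w^*\|^2/(Q\kappa)$. If $L$ is its smoothness constant, it therefore satisfies the Polyak–Łojasiewicz inequality $\|\nabla\tilde f\|^2\ge2\tilde f/(LQ^2\kappa^2)$.

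**The line search.** The benchmark method draws $i_k$ uniformly and sets $w_{k+1}=w_k-\eta_k\nabla f_{i_k}(w_k)$, where $\eta_k\ge0$ satisfies
$$f_{i_k}(w_{k+1})\le f_{i_k}(w_k)-c\,\eta_k\|\nabla f_{i_k}(w_k)\|^2.\tag{2}$$
This is the test of Galli et al. (2023) with memory parameter $\xi=0$. The *single-trial rule* tries $\eta_k=2(1-c)/Q$ and sets $\eta_k=0$ if (2) fails. It uses exactly one extra forward pass per iteration. By the descent lemma, regular components always pass the test.

## 4 Rates of Convergence

The proofs are in Appendix B. We begin with the rate of the line search, which does not depend on the curvature of the irregular components.

**Theorem 1.** *Let $c\in(\frac12,1)$. Suppose that each $\eta_k\ge0$ satisfies (2), and that $\eta_k\ge\underline\eta>0$ whenever $i_k\in R$. On every problem in $\mathcal C(\kappa,Q)\cup\mathcal Z(\kappa,Q)$,*
$$\mathbb E\|w_k-w^*\|^2\le\Big(1-\frac{(2-1/c)\,\underline\eta}{Q\kappa}\Big)^k\|w_0-w^*\|^2.$$

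The theorem covers backtracking from a fixed initial step, as well as the single-trial rule. For the latter, $c=3/4$ gives the contraction factor $1-1/(3Q^2\kappa)$.

Our main result shows that a comparable guarantee requires repeated evaluations.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and $T\ge1$. For every algorithm with budget $(T,F)$, there is a problem in $\mathcal C(\kappa,144)$, with $f$ strongly convex, on which*
$$\Pr\Big(\|\hat w-w^*\|\le\frac12\Big)\le\frac{3F}{\kappa}+\frac{3000\,T}{\kappa^{4/3}}.\tag{3}$$
*There is also a problem in $\mathcal Z(\kappa,144)$ on which (3) holds. Both have $M=\lceil\kappa^3\rceil$ and $n=M+\lfloor\kappa/2\rfloor$.*

In particular, succeeding with probability $1/2$ requires $F>\kappa/12$ or $T\ge\kappa^{4/3}/12000$. The obstacle is not a shortage of useful samples. In $\kappa^{4/3}$ calls an algorithm meets about $\kappa^{1/3}$ regular components, and each of them determines $w^*$. The difficulty is to recognize one.

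In the construction, each component carries one of about $\kappa$ visible labels, and one hidden label is regular. Components with other labels are decoys, which flatten out after a decrease of order $\gamma$. The algorithm has two ways to proceed without a second evaluation.

- It can average the weak signal that interpolation forces the decoys to carry. This takes about $\gamma^{-2}$ calls.
- It can query at a point where some decoys are already flat. One point exposes only $O(1/\gamma)$ labels, and it must be chosen before the label is seen. This takes about $\gamma\kappa^2$ calls.

The two costs agree at $\gamma=\kappa^{-2/3}$. The next theorem shows that no other construction in $\mathcal C(\kappa,Q)$ gives a larger exponent.

**Theorem 3.** *Fix $Q\ge1$, $\varepsilon\in(0,\frac12]$ and $\beta\in(0,\frac1{10}]$. The algorithm of Appendix A has budget $(T,0)$ with $T=O(\kappa^{4/3+\beta})$. Uniformly over $\mathcal C(\kappa,Q)$, it returns $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ with probability $1-o(1)$ as $\kappa\to\infty$. The implied constants depend only on $Q$, $\varepsilon$ and $\beta$.*

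Theorem 3 concerns oracle calls only. Its constants are very large, and we do not claim that the algorithm is computationally efficient.

Together, the three theorems determine the cost of skipping the search. For $p\in[0,\frac12]$, let $T^*(\kappa,p)$ be the least $T\ge1$ such that some algorithm with budget $(T,pT)$ achieves $\|\hat w-w^*\|\le\frac12$ with probability at least $\frac12$ on every problem in $\mathcal C(\kappa,144)$.

**Corollary 1.** *As $\kappa\to\infty$, uniformly in $p$,*
$$T^*(\kappa,p)=\begin{cases}\Theta(\kappa/p)&\text{if }\kappa^{-1/3}\le p\le\frac12,\\[2pt] \kappa^{4/3+o(1)}&\text{if }0\le p\le\kappa^{-1/3}.\end{cases}$$

For convex problems, it is essential that the $f_i^*$ are unknown. If they are given, the Polyak step $\eta=(f_i(w)-f_i^*)/\|\nabla f_i(w)\|^2$ decreases $\|w-w^*\|^2$ by at least $(f_i(w)-f_i^*)^2/\|\nabla f_i(w)\|^2$. For $i\in R$ this is at least $\|w-w^*\|^2/(2Q^2)$, so $O(\kappa)$ calls suffice. Thus, without repeated evaluations, not knowing the minimal values costs a factor $\kappa^{1/3+o(1)}$. On $\mathcal Z(\kappa,144)$, the lower bound holds even though they are known.

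## 5 Conclusion

The backtracks of a stochastic line search can often be saved, but its second evaluation has a worst-case value that additional computation cannot replace. On the convex class studied here, one extra forward pass per iteration lowers the oracle complexity from $\kappa^{4/3+o(1)}$ to $\Theta(\kappa)$.

These results concern fixed accuracy, high dimension and data sets larger than the budget. Their constants are too coarse to quantify the loss from searching at every second iteration in particular. The lower bound applies to PoNoS and all its variants, whereas Theorem 1 uses the monotone test. We leave open the sharp dependence on the accuracy, and the exact exponent without (A2) or on $\mathcal Z(\kappa,Q)$.

# Appendix

## A The Algorithm

The algorithm of Theorem 3 first runs SGD, so that most components are close to their minimal values. It then keeps a list of candidate directions and shrinks it by testing many candidates in each call. Every call uses an independent uniform index. If an index is about to be repeated, the algorithm stops and returns $0$.

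Set $\Lambda=\kappa^{\beta/5}$ and $S=\lceil\kappa^{4/3}\rceil$. The following constants do not depend on $\kappa$:
$$\theta_0=\frac{\varepsilon^2}{8Q^4},\quad\theta_{r+1}=\frac{\theta_r^2}{16},\quad\bar r=\Big\lceil\frac{10}\beta\Big\rceil,\quad\rho=\frac{\theta_{\bar r}^2}{64},\quad H=\Big\lceil\frac5{\rho^2}\Big\rceil,\quad\sigma^2=\frac{\varepsilon^2}{2H}.$$
Given a center $\bar w$, write $a_i(u)=-\nabla f_i(\bar w+u)/Q$. A *list* $B=(b_1,\dots,b_N)$ is a sequence of vectors in the unit ball. We use two subroutines.

**Split$(B,\nu)$.** Start with $B'=B$ and an empty list $B''$. While some $v$ in the unit ball satisfies $\langle v,b'_j\rangle\ge\nu$ for more than $\Lambda$ positions $j$, subtract $\nu v$ from those entries and append $v$ to $B''$. Return $(B',B'')$. This makes no calls.

**Probe$(B,m,\theta)$.** Draw independent uniform positions $j_1,\dots,j_m$, signs $\zeta_1,\dots,\zeta_m$ and an index $i$. With one call, compute
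$$u=\frac{\theta}{16m}\sum_{l=1}^m\zeta_lb_{j_l},\qquad a=a_i(u).$$
If $\langle a,u\rangle\ge\theta^2/(64m)$, *mark* every position $j_l$ with $\zeta_l=1$ and $\langle a,b_{j_l}\rangle\ge\theta/4$.

**Algorithm 1.** Start from $w=0$, perform the following phase $H$ times, and return $w$.

1. Run $S$ steps of SGD from $w$ with step size $\sigma/(Q\sqrt S)$. Let $\bar w$ be the average of the $S$ query points, and set $w=\bar w$.
2. Let $B$ consist of the vectors $a_i(0)$ for $\lceil\Lambda\kappa\rceil$ random indices $i$.
3. For $r=0,1,\dots$, while the length $N$ of $B$ is at least $\Lambda^4\kappa^{1/3}$:
   - Set $(B',B'')=\text{Split}(B,\theta_r/8)$ and $m=\lfloor N/(\Lambda^4\kappa^{1/3})\rfloor$.
   - Run Probe$(B',m,\theta_r/2)$ independently $\lceil\Lambda\kappa N/m\rceil$ times.
   - Replace $B$ by $B''$ together with the marked entries of $B'$.
   - If the new list is empty or longer than $N/\sqrt\Lambda$, end the phase.
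4. With $N$ the current length, run Probe$(B,1,\theta_{\bar r})$ independently $\lceil\Lambda\kappa N\rceil$ times. If some probe marks a position, take the vector $a$ of one such probe and set $w=\bar w+\rho a$.

## B Convergence Rates

### B.1 Rate of Convergence of the Line Search

*Proof of Theorem 1.* Write the sampled component as $\phi(w)+\psi(\|w-w^*\|^2)$, where $\phi$ is convex and minimized at $w^*$. On $\mathcal C(\kappa,Q)$ take $\psi\equiv0$. Let $g$ be the gradient of the component at $w_k$, and let $\Delta=\phi(w_k)-\phi(w^*)$. Convexity and $\psi'\ge0$ give $\langle g,w_k-w^*\rangle\ge\Delta$.

Suppose that the $\psi$ term does not decrease in this step. Then (2) implies $c\eta_k\|g\|^2\le\Delta$. Expanding the square gives
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-(2-1/c)\,\eta_k\Delta.\tag{4}$$
If the distance to $w^*$ increased, the supposition would hold and (4) would give a contradiction. So the distance never increases.

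With probability at least $1/\kappa$ we have $i_k\in R$. Then $\psi\equiv0$, so (4) holds with $\eta_k\ge\underline\eta$ and $\Delta\ge\|w_k-w^*\|^2/Q$. Taking expectations and iterating proves the claim. ∎

### B.2 The Hard Instance

Let $K=\lfloor\kappa/2\rfloor$, $\gamma=K^{-2/3}$ and $M=\lceil\kappa^3\rceil$, with $\kappa$ large enough that $\gamma<1/4$. Write $w=(x,y)\in\mathbb R^K\times\mathbb R^M$, and let $v_1,\dots,v_K$ be the standard basis of $\mathbb R^K$.

Draw the following independently and uniformly:

- a hidden label $J\in[K]$ and labels $j_1,\dots,j_M\in[K]$;
- an index $i^\circ\in[M]$;
- a unit vector $z\in\{\pm M^{-1/2}\}^M$.

Given $z$, draw $e_1,\dots,e_M\in\{\pm M^{-1/2}\}^M$ with all coordinates independent. Each coordinate agrees with the corresponding coordinate of $z$ with probability $(1+4\gamma)/2$. Thus $\|e_i\|=1$ and $\mathbb E[e_i\mid z]=4\gamma z$.

Put $w^*=(v_J,z)$. Let $d(w)$ be the distance from $w$ to the convex set $D=\{(x,y):\|x\|_1\le1,\ \|y\|\le1\}$, which contains $w^*$. Define
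$$h_i(w)=2\gamma-x_{j_i}-\langle e_i,y\rangle+d(w)^2,\qquad q(w)=\frac{\|w-w^*\|^2}{144}.$$
For $s>0$, let
$$\varphi_s(t)=\begin{cases}0&t\le-s,\\(t+s)^2/(4s)&|t|\le s,\\t&t\ge s.\end{cases}$$
This function is convex. Its derivative takes values in $[0,1]$ and is $1/(2s)$-Lipschitz. The decoy and regular versions of component $i$ are
$$f_i^{\rm dec}=\frac{1-\gamma}2+\varphi_{\gamma/2}\Big(h_i+\frac\gamma2\Big),\qquad f_i^{\rm reg}=q+\varphi_{1/4}\Big(h_i+\frac12-q\Big).$$
We set $f_{i^\circ}=q$, which makes $f$ strongly convex. For $i\ne i^\circ$, we set $f_i=f_i^{\rm reg}$ if $j_i=J$, and $f_i=f_i^{\rm dec}$ otherwise.

**Lemma 1.**

1. *If $h_i(w)\ge0$, both versions have value $h_i(w)+\frac12$ and gradient $\nabla h_i(w)$ at $w$.*
2. *Both versions are convex, with gradient norm at most $10$ when $\|w-w^*\|\le4$. The regular version is $115$-smooth and the decoy is $(60/\gamma)$-smooth.*
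3. *If $\langle e_i,z\rangle\ge3\gamma$, then $w^*$ minimizes $f_i^{\rm dec}$. If also $j_i=J$, then $f_i^{\rm reg}(w^*)=0$ and $f_i^{\rm reg}\ge q$.*

*Proof.* Write $d=d(w)$. The function $d^2$ is convex and $2$-smooth, with gradient norm $2d$. Hence
$$\|\nabla h_i\|\le\sqrt2+2d,\qquad h_i\ge d^2-\sqrt2\,d-2,\qquad\|w-w^*\|\le d+3.$$
If $d\le3$, then $q\le\frac14$ and $\|\nabla q\|\le\frac1{12}$. If $d\ge3$, then $h_i\ge d^2/4\ge q$.

(1) By these bounds, $h_i\ge0$ implies $h_i+\frac12-q\ge\frac14$. It also implies $h_i+\gamma/2\ge\gamma/2$. So in both versions $\varphi$ equals its argument and $\varphi'=1$.

(2) The maps $\varphi_s$ and $(t_1,t_2)\mapsto t_2+\varphi_s(t_1-t_2)$ are convex and nondecreasing in each argument. This gives convexity. The gradients have the form
$$\nabla f_i^{\rm dec}=\tau_1\nabla h_i,\qquad\nabla f_i^{\rm reg}=\tau_2\nabla h_i+(1-\tau_2)\nabla q,$$
where $\tau_1,\tau_2\in[0,1]$ are the values of $\varphi'$. The gradient bound follows from $d\le\|w-w^*\|$.

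On the convex set $\{d\le3\}$, both $\|\nabla h_i\|$ and $\|\nabla h_i-\nabla q\|$ are at most $7.5$. The two gradients are therefore Lipschitz there, with constants $2+7.5^2/\gamma$ and $2+2\cdot7.5^2$. On $\{d\ge3\}$ both equal $\nabla h_i$, by (1). Splitting a segment at the boundary of $\{d\le3\}$ gives the global bounds.

(3) We have $h_i(w^*)\le-\gamma-\mathbf 1\{j_i=J\}$ and $q(w^*)=0$. So the relevant $\varphi$ term, which is nonnegative, vanishes at $w^*$. ∎

Call the draw *valid* if $\langle e_i,z\rangle\ge3\gamma$ for all $i$ and at least $M/(2K)$ labels equal $J$. By Lemma 1, a valid draw belongs to $\mathcal C(\kappa,144)$. The inequalities of Hoeffding and Chebyshev give
$$\Pr(\text{invalid})\le M\exp(-M\gamma^2/2)+4K/M.\tag{5}$$

From a valid draw we obtain a problem in $\mathcal Z(\kappa,144)$ by using (1) with
$$\psi_i(t)=f_i^*\big(1-\max\{1-4t,0\}^2\big).$$
This choice is admissible because $f_i^*=0$ for the regular components and $f_i^*=(1-\gamma)/2$ for the decoys. The two problems coincide on $\{\|w-w^*\|\ge\frac12\}$.

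### B.3 The Lower Bound

The first lemma limits how many labels one query point can expose.

**Lemma 2.** *For every $w$, the set $X(w)=\{j:x_j>\gamma/2+d(w)^2/2\}$ has at most $6/\gamma$ elements. If $j_i\notin X(w)$ and $\langle e_i,y\rangle\le\gamma\|y\|$, then $h_i(w)\ge0$.*

*Proof.* Write $x=x'+x''$ with $\|x'\|_1\le1$ and $\|x''\|\le d$. Each $j\in X(w)$ satisfies $x'_j>\gamma/4$ or $x''_j>\gamma/4+d^2/2$. The first inequality holds for at most $4/\gamma$ indices. The second implies $(x''_j)^2>\gamma d^2/2$, so it holds for at most $2/\gamma$ indices.

For the second claim, use $\|y\|\le1+d$ and $\gamma d\le(\gamma^2+d^2)/2$:
$$h_i(w)\ge\gamma-\gamma d+d^2-x_{j_i}\ge\frac\gamma2+\frac{d^2}2-x_{j_i}\ge0.\qquad∎$$

The second lemma shows that $z$ is learned slowly.

**Lemma 3.** *Given $z$, let $e^1,\dots,e^T$ be independent and distributed as the $e_i$. For $t\le T+1$, let $y^t$ be a function of $e^1,\dots,e^{t-1}$. With probability at least $1-1024\gamma^2T-(2T+1)\exp(-M\gamma^2/8)$,*
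$$\langle e^t,y^t\rangle\le\gamma\|y^t\|\quad(t\le T),\qquad\|y^t-z\|^2\ge\frac{15}{16}\quad(t\le T+1).\tag{6}$$

*Proof.* Let $\bar z_t=\mathbb E[z\mid e^1,\dots,e^t]$ and $\alpha=4\gamma$. Consider one coordinate, rescaled to $\pm1$, with current posterior mean $\mu$. The next observation equals $o\in\{\pm1\}$ with probability $(1+\alpha o\mu)/2$, and it changes the mean to $(\mu+\alpha o)/(1+\alpha o\mu)$. The conditional variance of this martingale increment is
$$\frac{\alpha^2(1-\mu^2)^2}{1-\alpha^2\mu^2}\le\alpha^2.$$
Thus $\mathbb E\|\bar z_T\|^2\le16\gamma^2T$. By Doob's inequality, $\max_{t\le T}\|\bar z_t\|\le\frac18$ except with probability $1024\gamma^2T$.

Condition on $e^1,\dots,e^{t-1}$. Then $y^t$ is fixed, and each of $z$ and $e^t$ has independent coordinates. Their means are $\bar z_{t-1}$ and $4\gamma\bar z_{t-1}$. By Hoeffding's inequality, each of
$$\langle e^t-4\gamma\bar z_{t-1},y^t\rangle\le\frac\gamma2\|y^t\|,\qquad\langle z-\bar z_{t-1},y^t\rangle\le\frac\gamma2\|y^t\|$$
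fails with probability at most $\exp(-M\gamma^2/8)$.

If none of these failures occurs, then $\langle e^t,y^t\rangle\le\gamma\|y^t\|$ and $\langle z,y^t\rangle\le\|y^t\|/4$. The latter gives $\|y^t-z\|^2\ge1-\|y^t\|/2+\|y^t\|^2\ge15/16$. ∎

*Proof of Theorem 2.* Fix the random seed of the algorithm. Consider the *reference run*, in which every call to component $i$ is answered by $f_i^{\rm dec}$. This run depends only on the pairs $(j_i,e_i)$, so it is independent of $(J,i^\circ)$. Let $w^t=(x^t,y^t)$ be its query points, and let $w^{T+1}$ be its output. If it stops early, set all remaining $w^t$ equal to the output.

Given $z$, the pairs $(j_i,e_i)$ are independent and identically distributed. We may therefore generate them as the run proceeds. After query $t$ is chosen, draw a fresh pair $(j^t,e^t)$. Assign it to the called component if that component is new, and discard it otherwise. Then $w^t$ depends only on the earlier pairs.

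Let $I$ contain the label of every component that is called more than once. Add to it the label of every component $i$ whose first call is at a point $w$ with $j_i\in X(w)$. Since $j^t$ is uniform and independent of $w^t$, Lemma 2 gives $\mathbb E|I|\le F+6T/(\gamma K)$. We exclude three events.

- $J\in I$. By independence, this has probability at most $F/K+6T/(\gamma K^2)$.
- Component $i^\circ$ is called. This has probability at most $T/M$.
- Conclusion (6) fails. Its probability is bounded by Lemma 3, applied conditionally on the labels.

Suppose that the draw is valid and none of these events occurs. We claim that the true problem gives the same answers as the reference run. If $j_i\ne J$, the called component is $f_i^{\rm dec}$. If $j_i=J$, then $J\notin I$ shows that the call is a first call with $j_i\notin X(w^t)$. By (6) and Lemma 2, $h_i(w^t)\ge0$, so the answers agree by Lemma 1. By induction, the two runs coincide.

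By (6), all their query points and their output are at distance more than $\frac12$ from $w^*$. So the algorithm fails. The run on the associated problem in $\mathcal Z(\kappa,144)$ is identical, and it fails too.

Conditioning on validity raises the bound on the success probability by at most $\Pr(\text{invalid})$. Using (5) and $\gamma=K^{-2/3}$, the success probability on a random valid draw is at most
$$\frac FK+\frac{1030\,T}{K^{4/3}}+\frac{T+4K}M+(2T+1+M)\exp(-M\gamma^2/8).$$
We have $1030\cdot2^{4/3}<2600$, and the last two terms are $o(T\kappa^{-4/3})$ uniformly in $T\ge1$. So for large $\kappa$ the total is at most the right-hand side of (3). Averaging over the seed and choosing a worst valid draw, separately for each class, proves the theorem. ∎

### B.4 Rate of Convergence Without Repeated Evaluations

Fix a problem in $\mathcal C(\kappa,Q)$ and a center with $\|\bar w-w^*\|\le3$. Put $\Delta_i=(f_i(\bar w)-f_i^*)/Q$, and let $\bar\Delta$ be the mean of the $\Delta_i$. By (A2), $\|a_i(u)\|\le1$ for $\|u\|\le1$. By (A3), $a_i$ is $1$-Lipschitz for $i\in R$. For every $i$, convexity and interpolation give
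$$\langle a_i(u),u\rangle\le\Delta_i,\tag{7}$$
$$\langle a_i(u+tb),b\rangle\le\langle a_i(u),b\rangle\quad\text{for }t\ge0,\tag{8}$$
$$\langle a_i(u),u\rangle\le\langle a_i(u),w^*-\bar w\rangle.\tag{9}$$
Let $\bar a$ be the mean of $a_i(0)$ over $i\in R$. A vector $b$ is *$\theta$-good* if $\langle\bar a,b\rangle\ge\theta$. A list is $\theta$-good if it has a $\theta$-good entry.

**Lemma 4.** *Let $B$ have length $N$ and let $\theta\in(0,1]$. Then Split$(B,\theta/8)$ terminates, its outputs are lists, and $B''$ has length at most $64N/(\theta^2\Lambda)$. If $B$ is $\theta$-good, then $B'$ is $(\theta/2)$-good or $B''$ is $(\theta^2/16)$-good.*

*Proof.* Let $\nu=\theta/8$. Each subtraction lowers the squared norm of an entry by at least $\nu^2$. So the entries stay in the unit ball, and each is changed at most $\nu^{-2}$ times. Each pass of the loop changes more than $\Lambda$ entries. This proves termination and the length bound.

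Write a good entry as $b=b'+\nu\sum_lv^l$, with at most $\nu^{-2}$ vectors $v^l$ from $B''$. If $\langle\bar a,b'\rangle<\theta/2$, then some $v^l$ satisfies $\langle\bar a,v^l\rangle\ge\theta\nu/2=\theta^2/16$. ∎

The next lemma is the key step. Smoothness of the regular components ensures that good candidates are marked. Convexity of all the components prevents too many other marks.

**Lemma 5.** *Let $B$ have length $N\ge m$, let $\theta\in(0,1]$, and run Probe$(B,m,\theta)$ once.*

1. *A given $\theta$-good entry is marked with probability at least $\theta m/(32\kappa N)$.*
2. *Suppose that every $v$ in the unit ball satisfies $\langle v,b_j\rangle\ge\theta/4$ for at most $\Lambda$ positions. Then the expected number of marks is at most $64\Lambda m^2\bar\Delta/(\theta^2N)$.*

*Proof.* Put $\lambda=\theta^2/(64m)$, and note that $\|u\|\le\theta/16$.

(1) Let $b_j$ be good. Over $i\in R$, the numbers $\langle a_i(0),b_j\rangle$ are at most $1$ and have mean at least $\theta$. So with probability at least $\theta/(2\kappa)$, the index $i$ is regular and $\langle a_i(0),b_j\rangle\ge\theta/2$. Independently, position $j$ is drawn with probability $1-(1-1/N)^m\ge m/(2N)$.

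Condition on such an index and on the drawn positions, and fix $l$ with $j_l=j$. The vector $v=\sum_{l'\ne l}\zeta_{l'}b_{j_{l'}}$ is symmetric, with $\mathbb E\|v\|^2\le m-1$. By Markov's inequality and symmetry, with probability at least $\frac18$ we have
$$\zeta_l=1,\qquad\|v\|^2\le2(m-1),\qquad\langle a_i(0),v\rangle\ge0.$$
On this event $\|b_j+v\|^2\le4m$, so $\|u\|^2\le\lambda$. Also $\langle a_i(0),u\rangle\ge2\lambda$. Since $a_i$ is $1$-Lipschitz,
$$\langle a_i(u),u\rangle\ge2\lambda-\|u\|^2\ge\lambda,\qquad\langle a_i(u),b_j\rangle\ge\frac\theta2-\|u\|\ge\frac\theta4.$$
Hence $j$ is marked. Multiplying the three probabilities proves (1).

(2) Let $u^l$ be $u$ with its $l$-th term removed. If slot $l$ produces a mark, then $\Delta_i\ge\lambda$ by (7), and $\langle a_i(u^l),b_{j_l}\rangle\ge\theta/4$ by (8). The first event has probability at most $\bar\Delta/\lambda$. The position $j_l$ is uniform and independent of $(i,u^l)$, so given $(i,u^l)$ the second event has probability at most $\Lambda/N$. Summing over the $m$ slots proves (2). ∎

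*Proof of Theorem 3.* We take $\kappa$ large. All implied constants depend only on $Q$, $\varepsilon$ and $\beta$.

*Number of calls.* Each completed round of Step 3 shortens the list by a factor of at least $\sqrt\Lambda$. Since $\Lambda^{\bar r/2}\ge\kappa$, after $\bar r$ rounds its length would be at most $2\Lambda<\Lambda^4\kappa^{1/3}$. So there are at most $\bar r$ rounds. In each of them, $N/m\le2\Lambda^4\kappa^{1/3}$.

Every round and every other step thus makes $O(\Lambda^5\kappa^{4/3})$ calls, and $T=O(\kappa^{4/3+\beta})$. An index is repeated with probability at most $T^2/M=o(1)$. We may therefore analyze the algorithm without its stopping rule.

*Distance to the solution.* Each SGD step increases $\|w-w^*\|^2$ by at most $\sigma^2/S$, by (A2) and $\langle\nabla f_i(w),w-w^*\rangle\ge0$. By convexity of the squared norm, Step 1 increases it by at most $\sigma^2$.

If Step 4 makes an update, then $\langle a,u\rangle\ge\rho$. By (9) and $\|a\|\le1$,
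$$\|\bar w+\rho a-w^*\|^2\le\|\bar w-w^*\|^2-\rho^2.\tag{10}$$
By induction, the total increase over the run is at most $H\sigma^2=\varepsilon^2/2$. All iterates and centers therefore stay within distance $3$ of $w^*$, which justifies each use of (A2).

*Progress in one phase.* Condition on the start of a phase. We show that, except with probability $o(1)$, either $\|\bar w-w^*\|\le\varepsilon/2$ or Step 4 makes an update.

Summing the one-step inequality of SGD, with $\eta=\sigma/(Q\sqrt S)$, gives
$$\mathbb E\bar\Delta\le\frac{\|w-w^*\|^2+\sigma^2}{2\eta SQ}=O(\kappa^{-2/3}).$$
So $\bar\Delta\le\Lambda\kappa^{-2/3}$ except with probability $O(1/\Lambda)$. Fix such a center, and assume that $\|\bar w-w^*\|>\varepsilon/2$.

By convexity and (A3), $\langle\bar a,w^*-\bar w\rangle\ge\|\bar w-w^*\|^2/Q^2$. Hence $\|\bar a\|^2\ge2\theta_0$. Over $i\in R$, the numbers $\langle\bar a,a_i(0)\rangle$ are at most $1$ and have mean $\|\bar a\|^2$. So at least a fraction $\theta_0$ of the regular components gives a $\theta_0$-good vector. The list of Step 2 is thus $\theta_0$-good except with probability $\exp(-\theta_0\Lambda)$.

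Suppose that round $r$ starts with a $\theta_r$-good list. By Lemma 4, either $B''$ is $\theta_{r+1}$-good or $B'$ has a $(\theta_r/2)$-good entry. By Lemma 5(1), such an entry stays unmarked with probability at most $\exp(-\theta_r\Lambda/64)$. So the new list is $\theta_{r+1}$-good with probability $1-o(1)$.

The stopping condition of Split is exactly the hypothesis of Lemma 5(2) with $\theta=\theta_r/2$. The expected number of marks in the round is therefore
$$O\Big(\frac{\Lambda\kappa N}m\cdot\frac{\Lambda m^2}N\cdot\Lambda\kappa^{-2/3}\Big)=O(\Lambda^3\kappa^{1/3}m)=O(N/\Lambda).$$
The list $B''$ also has length $O(N/\Lambda)$. By Markov's inequality, the new list is longer than $N/\sqrt\Lambda$ with probability $O(\Lambda^{-1/2})$.

With probability $1-o(1)$, Step 4 is thus reached with a $\theta_{\bar r}$-good list. By Lemma 5(1), it then makes an update except with probability $\exp(-\theta_{\bar r}\Lambda/32)$.

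*Conclusion.* Since $H$ is constant, with probability $1-o(1)$ every phase has a center within $\varepsilon/2$ of $w^*$ or makes an update. If all phases made an update, (10) would bound the final squared distance by $4+\varepsilon^2/2-H\rho^2<0$. So some center is within $\varepsilon/2$ of $w^*$. The final squared distance is then at most $\varepsilon^2/4+\varepsilon^2/2<\varepsilon^2$. ∎

### B.5 The Cost of Skipping the Line Search

*Proof of Corollary 1.* If an algorithm succeeds with probability $\frac12$ on every problem, then one of the two terms in (3) is at least $\frac14$. With $F=pT$, this gives
$$T^*(\kappa,p)\ge\min\Big\{\frac{\kappa}{12p},\ \frac{\kappa^{4/3}}{12000}\Big\},$$
where $\kappa/0=\infty$.

By Theorem 1 and Markov's inequality, the single-trial rule succeeds after $k=O(\kappa)$ iterations. It has budget $(2k,k)$. For $0<p\le\frac12$, it therefore also has budget $(T,pT)$ with $T=\lceil k/p\rceil$. Finally, Theorem 3 gives $T^*(\kappa,p)=O(\kappa^{4/3+\beta})$ for every $p$ and every $\beta>0$. These bounds prove both cases. ∎
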